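# THE SPEED OF MULTISECTION: HOW MANY CORES DOES ASYNCHRONOUS BISECTION NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study bisection on asynchronous cores. The root is uniformly distributed, an evaluation reveals only a sign, and evaluation times are independent copies of a random variable $T$ that does not depend on the query point. A *standard* policy keeps all cores busy at distinct points and cancels only redundant evaluations. Suppose that $T$ has a finite moment of some positive order, and that the normalized minimum of many copies of $T$ has a nondegenerate limit law, necessarily of Gumbel or Weibull type. We prove that, as $\theta\to\infty$, the number of cores standard policies need to shrink the search interval at exponential rate $\theta$ is of order $1/\mathbb E e^{-\theta T}$. It is asymptotic to this quantity if and only if the limit law is Gumbel. One deterministic policy, which does not know the distribution, achieves our upper bounds. We also solve the risk-neutral problem exactly for every distribution and every number of cores.

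## 1 INTRODUCTION

Anyone who parallelizes a search wants to know what additional cores will buy. For bisection with random evaluation times this is a delicate question. Each result makes some running evaluations redundant and leaves others at awkward positions, and the survivors have been running for different lengths of time.

Pallone, Frazier, and Henderson (2014) formulated this *multisection problem* and studied two distributions for which elapsed running times can be ignored. For constant times they proved that equal spacing is optimal. For exponential times they proved that a golden section rule is optimal for two cores under a risk-neutral reward. They also showed, subject to a conjectured Bellman equation, that all cores should query the midpoint if they may be stacked at one point.

We treat general distributions. Let $\phi(\theta)=\mathbb E e^{-\theta T}$, and let $n(\theta)$ be the fewest cores with which a standard policy shrinks the interval at exponential rate $\theta$. Our findings are three-fold.

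First, if the search is continued under both possible answers to every query, the evaluations form a branching process whose law is the same for all standard policies. This gives the risk-neutral value in closed form. It also gives the bound $n(\theta)\ge 1/\phi(\theta)-1$.

Second, and this is the main result, we determine when that bound is sharp. Suppose $T$ has a finite moment of some positive order and the fastest of many evaluations has a nondegenerate limit law. Then $n(\theta)$ is of order $1/\phi(\theta)$ as $\theta\to\infty$, and

$$n(\theta)\sim\frac1{\mathbb E e^{-\theta T}}\quad\text{if and only if the limit law is Gumbel.}$$

The Gumbel case includes lognormal and inverse Gaussian times. There, stacking and restarting evaluations save only a vanishing fraction of the cores. The Weibull case includes gamma, uniform and shifted exponential times. There we prove that a constant factor is lost, but we do not identify it. It is less than $1.53$ when $T$ is bounded away from zero.

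Third, one policy achieves all of these upper bounds. It uses neither the distribution nor a clock. For each number of cores it visits only finitely many normalized allocations, a kind of policy that Pallone, Frazier, and Henderson (2014) sought for more than three cores.

Kung (1976) gave an early asynchronous zero-finding algorithm. Ambainis, Bloch, and Schweizer (2002) analyzed binary search with a fixed delay, and Cicalese and Vaccaro (2000) also allowed a lost answer. Kandasamy et al. (2018) compared synchronous and asynchronous Bayesian optimization under random evaluation times, and Wang, Joshi, and Wornell (2015) applied extreme value theory to task replication. We know of no earlier determination of the optimal speed of multisection for general evaluation times. Our lower bound in the Weibull case adapts the fractional moment and coarse-graining method for disordered polymers (Derrida et al. 2009; Toninelli 2009), in the form used by Lacoin (2010).

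Section 2 specifies the problem and Section 3 solves its risk-neutral version. Section 4 introduces and analyzes the policy. Sections 5 and 6 prove the main result in the Gumbel and Weibull cases.

## 2 PROBLEM SPECIFICATION

The root is $X^*\sim\mathrm{Unif}(0,1)$, and an evaluation at $x$ reveals on which side of $x$ it lies. Durations are iid with distribution function $F$ on $(0,\infty)$, independent of the root and of the point evaluated. Let $I_t$ be the open interval consistent with the results received up to and including time $t$, and let $Z_t=1/|I_t|$. An evaluation is cancelled when its point leaves $I_t$. At any instant, results are read before decisions are made.

### 2.1 Policies and Rates

Policies may be randomized, may use the whole history, and may know $F$. A *standard* policy keeps all $n$ cores busy at distinct points of $I_t$ and never aborts an evaluation voluntarily. An *unrestricted* policy may also idle, stack and abort, provided it launches finitely many evaluations in finite time. The *rate* of a policy is

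$$\liminf_{t\to\infty}t^{-1}\,\mathbb E\log Z_t .$$

Let $n(\theta)$ and $n^*(\theta)$ be the fewest cores with which a standard or an unrestricted policy, respectively, has rate at least $\theta$. Let $n^D(\theta)$ be the corresponding number for the standard policy of Section 4. Thus $n^*\le n\le n^D$.

### 2.2 Two Types of Evaluation Times

Let $t_0=\inf\{t:F(t)>0\}$. We use the following conditions.

- **(M)** $\mathbb ET^\alpha<\infty$ for some $\alpha>0$.
- **(G)** For some positive function $a$ and every real $x$, $F(t+xa(t))/F(t)\to e^x$ as $t\downarrow t_0$.
- **(W)** For some $\beta>0$ and every $x>0$, $F(t_0+xs)/F(t_0+s)\to x^\beta$ as $s\downarrow0$.

By Gnedenko's theorem, the affinely normalized minimum of iid copies of $T$ has a nondegenerate limit exactly when (G) or (W) holds. The limit is then of Gumbel or Weibull type, respectively (Resnick 1987).

Throughout, $c$ and $C$ are positive constants that may change between occurrences, and $\gamma$ is Euler's constant. We often use the fact that $e^{-\theta t}=o(\phi(\theta))$ as $\theta\to\infty$ for each $t>t_0$.

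## 3 A CONSERVATION LAW FOR THE VALUE FUNCTION

### 3.1 Following Both Answers

Run a policy without specifying the root. Each result splits the current interval, which we call a *cell*, and the search continues with $n$ cores in each piece. A running evaluation is inherited by the piece containing its point, and each new evaluation receives a fresh duration. We call the outcome the *search tree*.

The branch containing $x$ has the law of the search with root $x$. The root falls in a cell with probability equal to its length, so

$$\mathbb E[Z_t\Phi]=\mathbb E\sum_{\text{cells at time }t}\Phi(\text{cell}) \tag{1}$$

for every nonnegative function $\Phi$ of a branch's history up to $t$ and the durations of the evaluations launched on it.

Under a standard policy, no evaluation in the tree is ever cancelled. When $j$ evaluations in a cell finish together, the $j+1$ pieces need $(j+1)n$ evaluations and inherit $n-j$. Exactly $j(n+1)$ are therefore launched, and we assign $n+1$ of them as *children* to each finished evaluation by a fixed rule. The evaluations thus form a Bellman–Harris branching process (Athreya and Ney 1972), with lifetime distribution $F$ and $n+1$ children per individual, wherever the queries are placed.

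### 3.2 The Risk-Neutral Value

The risk-neutral value of Pallone, Frazier, and Henderson (2014), for an exponential horizon of rate $\theta$, is $V=\int_0^\infty\theta e^{-\theta t}\,\mathbb EZ_t\,dt$. Define

$$\phi_c(\theta)=\frac{\mathbb E[e^{-\theta T};T\le c]}{1-e^{-\theta c}\,\mathbb P(T>c)},\qquad \phi^*(\theta)=\sup_{0<c\le\infty}\phi_c(\theta),\qquad V_n(y)=\frac{1-y}{1-(n+1)y},$$

with $V_n(y)=\infty$ when $(n+1)y\ge1$.

**Theorem 1** For every $F$, $n$ and $\theta>0$, every standard policy has value $V_n(\phi(\theta))$. The supremum of the value over unrestricted policies is $V_n(\phi^*(\theta))$.

*Proof.* Let $A$ be the expected sum of $e^{-\theta t}$ over the completion times $t$ of all evaluations in the tree. Let $B$ be the expected integral of $\theta e^{-\theta t}$ times the number of evaluations running in the tree at time $t$. Each completion adds at most one cell, and each cell has at most $n$ running evaluations. By (1), $V\le1+A$ and $B\le nV$, with equality in both for a standard policy.

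Fix one evaluation, and condition on all other durations and on the policy's randomization. This determines its launch time $s$ and the age $c$ at which it will be stopped in the tree if unfinished. Its contributions to $A$ and $B$ are

$$e^{-\theta s}\,\mathbb E[e^{-\theta T};T\le c]\qquad\text{and}\qquad e^{-\theta s}\,\mathbb E[1-e^{-\theta\min(T,c)}].$$

Their ratio is $\phi_c/(1-\phi_c)$. Hence $V\le1+nV\phi^*/(1-\phi^*)$. For a standard policy $c=\infty$, and so $V=1+nV\phi/(1-\phi)$.

Allowing only $k$ launches on each branch makes $V$ finite and preserves the inequality, with $\phi$ in place of $\phi^*$ if the original policy is standard. Solving for $V$ and letting $k\to\infty$ gives both upper bounds by Fatou's lemma. For large $\theta$ the bound is finite and uniform in $k$, which also shows that a standard policy launches finitely many evaluations in finite time. The equation for a standard policy now determines its value, since it has no finite positive solution when $(n+1)\phi\ge1$.

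Finally, restart each evaluation at the same point whenever it reaches age $c$, as in Luby, Sinclair, and Zuckerman (1993). The total time to a result has Laplace transform $\phi_c$. A standard policy for these compound evaluations has value $V_n(\phi_c)$, and we take the supremum over $c$. □

The risk-neutral optimality of the golden section rule is thus shared by every standard policy. Differences between these policies appear only under risk-averse criteria such as the rate.

Since $Z_t$ is nondecreasing, $\mathbb EZ_t\le Ve^{\theta t}$. Jensen's inequality then gives the following.

**Corollary 2** If $(n+1)\phi(\theta)<1$, every standard policy has $\mathbb EZ_t=O(e^{\theta t})$ and rate at most $\theta$. The same holds for unrestricted policies with $\phi^*$ in place of $\phi$. In particular, by continuity of $\phi$, $n(\theta)\ge1/\phi(\theta)-1$.

## 4 THE DYADIC POLICY

### 4.1 One List for All Distributions

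For $k=\sum_jk_j2^j$ in binary, put $x_k=\sum_jk_j2^{-j-1}$. Then $x_1,x_2,\dots$ is the sequence $\frac12,\frac14,\frac34,\frac18,\frac58,\dots$ of van der Corput (1935). The *dyadic policy* always evaluates the first $n$ points of this list that lie in $I_t$. A point stays among the first $n$ for as long as it stays in $I_t$, so the policy is standard. For $n=1$ it is bisection.

The policy uses finitely many normalized allocations. Indeed, let $2^j$ be the largest denominator launched so far. The endpoints and running points lie in $2^{-j}\mathbb Z$. Every point of $2^{1-j}\mathbb Z\cap I_t$ is running, so $|I_t|\le(2n+2)2^{-j}$.

The next lemma is a local form of the classical discrepancy bound for this sequence. For real $z\ge0$, let $\nu(z,J)$ count the indices $1\le k\le z$ with $x_k\in J$.

**Lemma 3** For every open interval $J\subseteq(0,1)$, $\ \big|\nu(z,J)-z|J|\big|\le4+2\sqrt{z|J|}$.

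*Proof.* Use the binary expansion of $\lfloor z\rfloor+1$ to split $\{0,\dots,\lfloor z\rfloor\}$ into consecutive blocks whose sizes are decreasing powers of two. A block of size $2^j$ gives a translated grid of spacing $2^{-j}$, so its count in $J$ is within one of $2^j|J|$.

At most $1+\log_2(1+z|J|)$ blocks have $2^j|J|\ge1$. The remaining blocks have total size less than $2/|J|$. They lie in a single grid of spacing greater than $|J|/2$, which has at most two points in $J$, so their combined error is at most two. Rounding $z$ costs at most one more. Finally, $\log_2(1+y)\le2\sqrt y$. □

Attach an independent duration $T_k$ to each $x_k$. Let $m>0$ be real, with $n\ge m+4+2\sqrt m$. By Lemma 3, at most $n$ points of $I_s$ have index at most $mZ_s$, so all of them are running at time $s$. Therefore

$$k\le mZ_s\quad\Longrightarrow\quad x_k\notin I_{s+T_k}. \tag{2}$$

For $j\ge0$, let $J_j^\pm$ be the two open intervals of length $2^{-j-2}$ adjacent to $X^*$, discarding one if it is not contained in $(0,1)$. Put

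$$D_j=\max_\pm\ \min\{T_k:k\le m2^j,\ x_k\in J_j^\pm\}.$$

By (2), once $Z$ reaches $2^j$, it reaches $2^{j+1}$ within a further time $D_j$.

**Lemma 4** Assume (M), and that $F(t/b)\le F(t)/2$ for all $t\le t_1$, where $b>1$ and $t_1>t_0$. If $m$ is large and $mF(s)\ge1$, then $\|D_j\|_2\le Cs+Ce^{-cm}$, with constants independent of $j$, $m$ and $s$.

*Proof.* By Lemma 3, each minimum involves at least $m/5$ durations, so $\mathbb P(D_j>t)\le2(1-F(t))^{m/5}$. Hence $\mathbb P(\min(D_j,t_1)>b^rs)\le2\exp(-2^r/5)$ for all integers $r\ge0$. This gives the first term. For $t\ge t_1$ we have $1-F(t)\le\min(1-F(t_1),Ct^{-\alpha})$. Thus $\mathbb P(D_j>t)\le Ce^{-cm}t^{-3}$, which gives the second. □

### 4.2 A Slower Search in Discrete Time

Lemma 4 discards all work in progress at each doubling. To account for that work, we compare the policy with a slower search.

Fix $h\in(0,1]$ and an integer $d\ge1$. Divide time into slots of length $h/\theta$, and put $\tau_k=\max(d,\lceil\theta T_k/h\rceil)$. Set $Y_i=0$ for $i<0$, and define the following recursively.

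- Point $k$ is *released* at slot $s_k=\min\{i:k\le mY_i\}$ and *fires* at slot $s_k+\tau_k$.
- For $i\ge0$, $J_i$ is the component containing $X^*$ of $(0,1)$ minus the points fired by slot $i$, and $Y_i=1/|J_i|$.

By (2) and induction, $Y_i\le Z_{ih/\theta}$. In particular, $1\le \mathbb EY_i<\infty$ for $i\ge0$, by Corollary 2.

Let $\mathcal F_i$ record $X^*$ and the firings through slot $i$. Given $\mathcal F_i$, the $\tau_k$ of the unfired points are independent, each conditioned only on $\tau_k>i-s_k$.

Fix $\kappa\in(0,1/4)$, and suppose $l^*$ satisfies $0<\mathbb P(\tau_1\le l^*)\le(\kappa/5)^2$. Put $p_l=\mathbb P(\tau_1=l)$ for $l\le l^*$, and $p_l=0$ otherwise. Define

$$\Lambda_i=m\sum_lp_lY_{i-l}.$$

This sequence is nondecreasing, and $\Lambda_i$ is $\mathcal F_{i-d}$-measurable. Let $\Gamma$ be a sum of two independent unit exponentials. Then $\mathbb E\Gamma=2$, $\mathbb E\Gamma^{-1}=1$ and $\mathbb E\log\Gamma=1-\gamma$.

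**Lemma 5**

1. If $0\le v<u\le v+d$, then given $\mathcal F_v$, $Y_u$ stochastically dominates $((1-2\kappa)\Lambda_u-\Lambda_v)^+/(\Gamma+4\kappa)$.
2. Let $Q_j=\sup\{\Lambda_i/Y_i:2^j\le Y_i<2^{j+1}\}$, with $\sup\emptyset=0$. Then $\mathbb P(Q_j>q)\le2e^{1-q/8}$ for $q>0$.

*Proof.* For an open interval $J\subseteq(0,1)$, let $H_i(J)=\sum_lp_l\,\nu(mY_{i-l},J)$. Lemma 3 and the Cauchy–Schwarz inequality give

$$\big|H_i(J)-\Lambda_i|J|\big|\le4(\kappa/5)^2+2(\kappa/5)\sqrt{\Lambda_i|J|}\le\kappa(1+\Lambda_i|J|). \tag{3}$$

Only points released by slot $v$ can fire in $(v,u]$. An unfired point does so with conditional probability at least $\sum_{v<s_k+l\le u}p_l$. Over the points of $J$, these sums add to $H_u(J)-H_v(J)$. If $J\subseteq J_v$, all these points are unfired, and otherwise $J\not\subseteq J_u$. Hence

$$\mathbb P(J\subseteq J_u\mid\mathcal F_v)\le\mathbf 1\{J\subseteq J_v\}\exp\big(H_v(J)-H_u(J)\big). \tag{4}$$

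By (3), this is at most $e^{2\kappa-\Delta|J|}$, where $\Delta=(1-2\kappa)\Lambda_u-\Lambda_v$. The distances from $X^*$ to the two ends of $J_u$ are conditionally independent. If $\Delta>0$, each distance multiplied by $\Delta$ is therefore dominated by $2\kappa$ plus a unit exponential. This proves part 1.

By (4), $\mathbf 1\{J\subseteq J_i\}e^{H_i(J)}$ is a supermartingale starting at one. If $Q_j>q$, then at some slot one of the intervals $J_j^\pm$ lies in $J_i$ while $\Lambda_i|J_j^\pm|>q/4$. At that slot $H_i(J_j^\pm)\ge q/8-1$, by (3). The maximal inequality proves part 2. □

### 4.3 Averaging Away Bad Luck

Put $y_i=e^{-hi}Y_i$ and $b_i=e^{-hi}\Lambda_i$. For a window length $w$, let $\bar y_i$ be the arithmetic mean of $y_u$ over $i-w<u\le i$. Let $\hat b_i$ be the geometric mean of $b_u$ over the same window.

A single slot loses about $\mathbb E\log\Gamma$ on the logarithmic scale. Because $\mathbb E\Gamma^{-1}=1$, a long window loses almost nothing.

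**Lemma 6** Fix $h$ and $\varepsilon>0$. Let $w$ be either one or sufficiently large. There is a $\kappa$, depending only on $w$ and $\varepsilon$, such that whenever $d\ge w$ and $i\ge d+w$,

$$\mathbb E[\log\bar y_i\mid\mathcal F_{i-d}]\ge\log\hat b_i-\varepsilon-(1-\gamma)\mathbf 1\{w=1\}\qquad\text{on }\{\Lambda_{i-d}\le\kappa\Lambda_i\}.$$

The threshold for $w$ depends only on $h$ and $\varepsilon$.

*Proof.* Condition on $\mathcal F_{i-d}$, which determines every $b_u$ in the window. If $w=1$, Lemma 5 shows that $y_i$ dominates $(1-3\kappa)b_i/(\Gamma+4\kappa)$, and any small $\kappa$ suffices.

For large $w$, take $\kappa=e^{-2w}$. Below, $o(1)$ refers to $w\to\infty$. Divide all $y_u$ and $b_u$ by $\hat b_i$, so that $\hat b_i=1$. Let $b^*\ge1$ be the largest $b_u$ in the window, attained at $u^*$. Then $\Lambda_{i-d}\le\kappa e^w\Lambda_{u^*}$, and Lemma 5 shows that

$$\bar y_i\ \text{ stochastically dominates }\ \frac{b^*}{2w(\Gamma+1)}. \tag{5}$$

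If $b^*\ge6w$, Jensen's inequality gives $\mathbb E\log\bar y_i\ge0$. So assume $b^*<6w$.

The window average of $\min(b_u,\sqrt w)$ is at least $1-o(1)$. This is immediate if at least $\sqrt w$ terms are truncated. Otherwise the geometric mean of the truncated sequence is at least $(6\sqrt w)^{-1/\sqrt w}$.

Let $K=\lceil2h^{-1}\log w\rceil$. Put $c_u=0$ in the first $K$ slots of the window, and $c_u=\min((b_u-18/w)^+,\sqrt w)$ in the others. The average $\bar c$ of these numbers is at least $1-o(1)$. Beyond the first $K$ slots,

$$(1-2\kappa)b_u-e^{-hK}b_{u-K}\ge b_u-18/w,$$

so $y_u$ dominates $c_u/(\Gamma+4\kappa)$ given $\mathcal F_{u-K}$. For these slots, put $\tilde y_u=\min(y_u,w^{1/8}c_u)$. Then $\mathbb E[\tilde y_u\mid\mathcal F_{u-K}]\ge(1-o(1))c_u$, uniformly in $u$.

The differences $\tilde y_u-\mathbb E[\tilde y_u\mid\mathcal F_{u-K}]$ have mean zero, are bounded by $w^{1/8}c_u$, and are uncorrelated at lags of $K$ or more. Their sum divided by $w$ has variance at most

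$$2Kw^{-7/4}\sum_uc_u^2\le2Kw^{-1/4}\bar c.$$

Apply Chebyshev's inequality with deviation $w^{-1/16}\bar c$. It gives $\bar y_i\ge1-o(1)$ outside an event of probability at most $4Kw^{-1/8}$. By (5), the negative part of $\log\bar y_i$ has $L^2$ norm $O(\log w)$. The exceptional event therefore costs $o(1)$, by Cauchy–Schwarz. □

### 4.4 How Many Cores Suffice

We need two further conditions. In the second, $f_l=e^{-hl}F(lh/\theta)$ for integers $l$.

- **(R)** $F(t_0)=0$, and for every $\delta>0$ there is $t_1>t_0$ with $F(t/2)\le\delta F(t)$ for all $t\le t_1$.
- **(S)** For every $h\in(0,1]$, $\sum_l|f_{l+1}-f_l|=o(\phi(\theta))$ as $\theta\to\infty$.

**Theorem 7** Under (M) and (R), $\limsup_{\theta\to\infty}n^D(\theta)\phi(\theta)\le e^{1-\gamma}$. If (S) also holds, this limit superior is at most one.

*Proof.* Since $\phi(\theta)=\int_0^\infty e^{-u}F(u/\theta)\,du$, condition (R) gives $\phi(2\theta)=o(\phi(\theta))$. Hence also $\theta\phi(\theta)\to0$.

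*Parameters.* Take $\mu>e^{1-\gamma}$ and $w=1$ for the first assertion. Take $\mu>1$ and $w$ large for the second. Choose $h$ and $\varepsilon$ so that

$$\log\mu\ge h+4\varepsilon+(1-\gamma)\mathbf 1\{w=1\}.$$

Then fix $w$ and $\kappa$ by Lemma 6, next a large integer $d_0\ge w$, and finally a large $\theta$. Put $m=\mu/\phi(\theta)$ and $n=\lceil m+4+2\sqrt m\rceil$. It suffices to prove that the rate is at least $\theta$.

Choose $t_2>t_0$, independent of $\theta$, with $F(t_2)\le(\kappa/5)^2$, and let $l^*=\lfloor\theta t_2/h\rfloor$. Let $d$ be the least integer $d\ge d_0$ with $mF(dh/\theta)\ge d$. Because $m/\theta\to\infty$, it exists and is at most $l^*$. Thus $mp_d\ge d$.

*Smoothing.* Let

$$q_l=me^{-hl}\,\mathbb P(\lceil\theta T/h\rceil=l)=m(f_l-e^{-h}f_{l-1}).$$

These numbers sum to at least $\mu e^{-h}$. By minimality of $d$, their sum outside $[d,l^*]$ is at most

$$mF(d_0h/\theta)+\sum_{l\ge d_0}le^{-hl}+me^{-\theta t_2}.$$

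The middle term is small for large $d_0$. The other two vanish as $\theta\to\infty$, since $F(d_0h/\theta)\le e^{2d_0h}\phi(2\theta)$.

Let $q'$ equal $q$ on $[d,l^*]$ and zero elsewhere. Put $\alpha_l=\min(q'_l,\dots,q'_{l+w-1})$. The total variation of $q'$ is at most that of $q$, so

$$\sum_l\alpha_l\ge\sum_lq'_l-(w-1)\sum_l|q_{l+1}-q_l|\ge\mu e^{-h-\varepsilon},$$

where (S) is used if $w>1$. Moreover,

$$b_u\ge\sum_lq'_ly_{u-l}\ge\sum_l\alpha_l\bar y_{u-l}.$$

Apply Jensen's inequality and average over the window. For all large $i$,

$$\log\hat b_i\ge\log\mu-h-\varepsilon+\sum_l\pi_l\log\bar y_{i-l}, \tag{6}$$

where $\pi$ is a deterministic probability vector on $\{1,\dots,l^*+w\}$.

*Stalls.* Define

$$\ell_i=\log\!\big(\Lambda_i/(\kappa Y_i)\big)\,\mathbf 1\{\Lambda_i>\kappa dY_i\}\ge0.$$

Outside the event in Lemma 6, we have $\Lambda_{i-d}>\kappa\Lambda_i\ge\kappa dY_{i-d}$. Then $Y_u\ge Y_{i-d}\ge e^{-\ell_{i-d}}\Lambda_u$ throughout the window, so $\log\bar y_i\ge\log\hat b_i-\ell_{i-d}$. Combining this with Lemma 6 and (6), the numbers $\zeta_i=\mathbb E\log\bar y_i$ satisfy

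$$\zeta_i-\sum_l\pi_l\zeta_{i-l}\ge2\varepsilon-\mathbb E\ell_{i-d}\qquad\text{for all large }i. \tag{7}$$

At most $d+\theta D_j/h$ slots have $2^j\le Y_i<2^{j+1}$. By Lemma 4 with $b=2$ and $s=dh/\theta$, this number has $L^2$ norm at most $Cd$. In each of these slots, $\ell_i\le\log(Q_j/\kappa)\mathbf 1\{Q_j>\kappa d\}$. By Lemma 5, the right side has $L^4$ norm at most $C_\kappa e^{-\kappa d/64}$. Hölder's inequality gives

$$\sum_{i=0}^N\mathbb E\ell_i\le C_\kappa\,d\,e^{-\kappa d/64}\sum_{j\ge0}\mathbb P(Y_N\ge2^j)^{1/4},$$

where $C_\kappa$ depends only on $\kappa$ and $F$.

Since $(n+1)\phi(2\theta)<1$, Corollary 2 gives $\mathbb EY_N=O(e^{2hN})$. By Markov's inequality, the last sum is at most $3N+O(1)$ as $N\to\infty$. For a sufficiently large choice of $d_0$, therefore, $\sum_{i\le N}\mathbb E\ell_i\le\varepsilon N+O(1)$.

*Conclusion.* Summing (7) and telescoping gives

$$\sum_l\pi_l\sum_{N-l<i\le N}\zeta_i\ge\varepsilon N-O(1).$$

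So for every large $N$, some $i\in(N-l^*-w,N]$ has $\zeta_i\ge0$. Since $\bar y_i\le e^{-h(i-w)}Y_N$,

$$\mathbb E\log Z_{Nh/\theta}\ge\mathbb E\log Y_N\ge h(N-l^*-2w).$$

The rate is thus at least $\theta$. □

## 5 OPTIMAL SPEED FOR EVALUATION TIMES OF GUMBEL TYPE

### 5.1 Reaching the Limit

Put $\psi(\theta)=\sup_{c>0}F(c)/(e^{\theta c}-1)$.

**Lemma 8** Condition (G) implies (R), (S) and $\psi(\theta)=o(\phi(\theta))$.

*Proof.* For each $x>0$, the limit $F(t-xa(t))/F(t)\to e^{-x}$ is positive. Hence $t-xa(t)\ge t_0$ for $t$ near $t_0$. This gives $F(t_0)\le e^{-x}F(t_0)$, so $F(t_0)=0$. It also gives $a(t)=o(t-t_0)$. Thus $F(t/2)\le F(t-xa(t))$ near $t_0$, and (R) follows.

For (S), note that $(1-e^{-h})\sum_lf_l=\mathbb Ee^{-h\lceil\theta T/h\rceil}\le\phi(\theta)$. Fix $\delta\in(0,h)$ and a positive integer $M$. By monotonicity, the convergence in (G) is locally uniform. Choose $t_1>t_0$ such that

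$$\left|\log\frac{F(t+xa(t))}{F(t)}-x\right|\le\frac\delta2\qquad(t_0<t\le t_1,\ |x|\le Mh).$$

Suppose $t=lh/\theta\in(t_0,t_1]$ and $f_{l+1}<e^{-\delta}f_l$. Then $x=h/(\theta a(t))$ must satisfy $x<h-\delta/2$. Applying the display at $-Mx$ gives $f_{l-M}\ge e^{(M-1)\delta/2}f_l$. Consequently

$$\sum_l(f_l-f_{l+1})^+\le\big(\delta+e^{-(M-1)\delta/2}\big)\sum_lf_l+\frac{e^{-\theta t_1}}{1-e^{-h}}.$$

The total variation of $f$ is twice the left side. Taking $\delta$ small and then $M$ large proves (S).

Finally, take $h=1$, so that $\max_lf_l=o(\phi)$ by (S). If $\theta c\ge1$, then $F(c)/(e^{\theta c}-1)\le2ef_{\lceil\theta c\rceil}$. If $\theta c<1$ and $\theta$ is large, (R) with $\delta=1/2$ gives $F(c)\le2\theta cF(1/\theta)$. The ratio is then at most $2ef_1$. □

**Theorem 9** Under (M) and (G), as $\theta\to\infty$,

$$n^*(\theta)\sim n(\theta)\sim n^D(\theta)\sim\frac1{\mathbb Ee^{-\theta T}}.$$

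*Proof.* Theorem 7 and Lemma 8 give $n^D(\theta)\le(1+o(1))/\phi(\theta)$. Conversely,

$$\phi_c\le\frac{\mathbb E[e^{-\theta T};T\le c]}{1-e^{-\theta c}}\le\phi+\frac{F(c)}{e^{\theta c}-1},$$

so $\phi^*\le\phi+\psi=(1+o(1))\phi$. By Corollary 2, $n^*(\theta)+1\ge1/\phi^*(\theta')$ for every $\theta'<\theta$. Taking $\theta'$ sufficiently close to $\theta$ gives $n^*(\theta)\ge(1-o(1))/\phi(\theta)$. □

Our guarantees bound $\mathbb E\log Z_t$ from below, and Corollary 2 bounds $\mathbb EZ_t$ from above. Theorem 9 therefore also holds with the rate defined as $\liminf(rt)^{-1}\log\mathbb EZ_t^r$, for any $r\in(0,1]$. This covers all the risk preferences of Pallone, Frazier, and Henderson (2014).

### 5.2 What Asynchrony Buys

Inverse Gaussian times arise as first-passage times of Brownian motion with drift, and they satisfy (M) and (G). With mean one and variance $\sigma^2$, they have $\phi(\theta)=\exp\{(1-\sqrt{1+2\sigma^2\theta})/\sigma^2\}$. By Theorem 9, both the optimal rate with $n$ cores and the rate of the dyadic policy are

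$$\tfrac12\sigma^2(\log n)^2+(1+o(1))\log n .$$

Constant times with the same mean allow only $\log(n+1)$.

Now consider a synchronous policy that repeatedly launches $n$ evaluations, waits a fixed time $c$, and discards the unfinished ones. By (1), its rate is at most $c^{-1}\log(1+nF(c))$. It therefore needs at least $1/\psi(\theta)$ cores to reach rate $\theta$. Under (M) and (G), this exceeds $n^D(\theta)$ by a factor tending to infinity, however $c$ is tuned.

## 6 OPTIMAL SPEED FOR EVALUATION TIMES OF WEIBULL TYPE

Under (W), the durations that determine $\phi(\theta)$ lie within $O(1/\theta)$ of $t_0$. There is then no room for the averaging of Section 4.3, and we show that no placement of queries can replace it.

**Theorem 10** Under (M) and (W),

$$1<\liminf_{\theta\to\infty}n(\theta)\phi(\theta)\le\limsup_{\theta\to\infty}n^D(\theta)\phi(\theta)<\infty.$$

If $t_0>0$, the limit superior is at most $e^{1-\gamma}<1.53$.

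*Proof.* Put $p=F(t_0+1/\theta)$, which tends to zero. Karamata's theorem for Laplace transforms states that, under (W), $e^{\theta t_0}\phi(\theta)/p$ tends to a positive constant (Bingham, Goldie, and Teugels 1987, Section 1.7).

*Upper bound.* If $t_0>0$, then (R) holds with $t_1=3t_0/2$, and Theorem 7 applies.

If $t_0=0$, Lemma 4 applies for large $b$. Take $s=\delta/\theta$ and $m=1/F(s)$. Then $m$ grows at least as a power of $\theta$, so $\mathbb ED_j\le Cs$ for large $\theta$, with $C$ independent of $\delta$. By Markov's inequality, $Z_t\ge2^{\lfloor t/(2Cs)\rfloor}$ with probability at least $1/2$. The rate is thus at least $\theta$ if $\delta$ is a small enough constant. Also $m=O(1/\phi(\theta))$, by (W) and Karamata's theorem.

*Lower bound.* We find an integer $G$ such that, for all large $\theta$, every standard policy with $(n+1)\phi(\theta)\le2^{1/G}$ satisfies

$$\mathbb E\sqrt{Z_t}=O(e^{\theta t/2}). \tag{8}$$

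Its rate is then at most $\theta$. By continuity of $\phi$, it follows that $(n(\theta)+1)\phi(\theta)\ge2^{1/G}$ for all large $\theta$, as required. Below, $c$ and $C$ depend only on $F$, and $\theta$ is large enough that $Gp\le1$.

*Step 1: a centered statistic.* Call an evaluation *marked* if its duration lies in $(t_0+2/\theta,\,t_0+3/\theta]$, whether or not it is cancelled.

Let $\tilde{\mathbb E}$ denote expectation when durations are iid with the tilted law $e^{-\theta t}F(dt)/\phi(\theta)$. By (W) and Karamata's theorem, the tilted probability of being marked is at least $c$, and $\tilde{\mathbb E}e^{\theta(T-t_0)/2}\le C$. In particular, with $L=\tilde{\mathbb E}[\theta T]$, we have $\tilde{\mathbb E}(\theta T-L)^4\le C$.

For an integer $u\ge0$, let $\mathcal A_u$ be the set of evaluations running at time $u/\theta$ with age in $[t_0+1/\theta,\,t_0+2/\theta)$. These sets are disjoint. Given its age, a member $e$ is marked with probability $p_e\le Cp$. Define

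$$X_u=\mathbf 1\{|\mathcal A_u|\le6/p\}\sum_{e\in\mathcal A_u}\big(\mathbf 1\{e\text{ marked}\}-p_e\big).$$

Condition on the history up to $u/\theta$ and on the durations in the earlier sets. The members of $\mathcal A_u$ are then marked independently with probabilities $p_e$. A centered Bernoulli$(p_e)$ variable has moment generating function at most $e^{p_e\lambda^2}$ for $|\lambda|\le1$. Hence every deterministic finite set $U$ satisfies

$$\mathbb E\exp\Big(\lambda\sum_{u\in U}X_u\Big)\le\exp(C\lambda^2|U|)\qquad(|\lambda|\le1). \tag{9}$$

*Step 2: routes.* Fix $t$. Suppose an evaluation running at time $t$ has $g$ ancestors, which finished at times $S_1<\dots<S_g\le t$. Set $S_0=0$ and $B=\lfloor g/G\rfloor$. The *route* of the evaluation is $\omega=(g,z_0,\dots,z_B)$, where

$$z_b=\big\lfloor(\theta S_{bG}-bGL)/\sqrt G\big\rfloor .$$

For $1\le b\le B$, block $b$ consists of the indices $(b-1)G<i\le bG$. Let $U(\omega)$ contain the integers $u\in[0,\theta t]$ that lie within $4G^{2/3}$ of $iL+\sqrt Gz_{b-1}$ for some such $b$ and $i$. Put

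$$X(\omega)=\sum_{u\in U(\omega)}X_u,\qquad\lambda=G^{-5/6}\le\tfrac12 .$$

Then $\lambda^2|U(\omega)|\le9B$, so (9) gives $\mathbb Ee^{\lambda X(\omega)}\le C^B$.

Let $Z_t(\omega)$ be $Z_t$ times the fraction of the running evaluations that have route $\omega$. Then $Z_t=\sum_\omega Z_t(\omega)$. By subadditivity of the square root and Cauchy–Schwarz,

$$\mathbb E\sqrt{Z_t}\le\sum_\omega C^B\Big(\mathbb E\big[Z_t(\omega)e^{-\lambda X(\omega)}\big]\Big)^{1/2}. \tag{10}$$

*Step 3: one ancestral line.* The search tree has $n(n+1)^g$ lines $e_1,\dots,e_{g+1}$ in which $e_1$ is an initial evaluation and each later term is a child of the previous one. Fix one line and condition on its durations. Suppose they give route $\omega$, with $e_{g+1}$ running at time $t$. We compute $X(\omega)$ along the branch that carries this line.

Write $X(\omega)=X'+X''$, where $X''$ collects the terms belonging to evaluations on the line. The other durations remain iid with distribution $F$. The proof of (9) therefore gives $\mathbb Ee^{-2\lambda X'}\le C^B$.

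Each marked $e_i$ with $i\le g$ belongs to a set $\mathcal A_{u_i}$, where $0<\theta S_i-u_i\le2$. Let $\chi_i=\mathbf 1\{|\mathcal A_{u_i}|\le6/p\}$. We claim that $\chi_i=1$ with conditional probability at least $1/2$, given the earlier such indicators.

If $t_0=0$, then $\phi\ge p/e$, so $n\le2/\phi<6/p$ and the claim is immediate. If $t_0>0$, assume $1/\theta\le t_0$ and condition on the branch up to time $s=u_i/\theta-t_0-1/\theta$. By then $e_i$ has been launched, so the earlier indicators are determined.

The possible members of $\mathcal A_{u_i}$ are the evaluations running at time $s$ with age less than $1/\theta$. Their ages reveal nothing about their durations. Each of them other than $e_i$ therefore has duration at most $t_0+1/\theta$ independently with probability $p$. Such an evaluation finishes in the tree by time $u_i/\theta$ and separates $e_i$ from all points beyond it. Counting outward from $e_i$ in both directions gives

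$$\mathbb E|\mathcal A_{u_i}|\le1+2(1-p)/p\le2/p.$$

Markov's inequality proves the claim.

Call a block *straight* if all partial sums of $\theta(S_i-S_{i-1})-L$ from its start have absolute value at most $G^{2/3}$. Let $M_b$ be the number of marked evaluations in block $b$ if that block is straight, and zero otherwise. Every index $i$ counted in this way has $u_i\in U(\omega)$. Thus $X''\ge\sum\chi_i-C(g+1)p$, where the sum runs over these indices.

Now $(g+1)p\le B+1$ and $(1+e^{-2\lambda})/2\le e^{-\lambda/2}$. The claim and Cauchy–Schwarz give

$$\mathbb E\big[e^{-\lambda X(\omega)}\mid\text{durations on the line}\big]\le C^{B+1}\prod_{b=1}^Be^{-\lambda M_b/4}. \tag{11}$$

*Step 4: summing over lines and routes.* Let $\Delta_b=(\theta S_{bG}-\theta S_{(b-1)G}-GL)/\sqrt G$. On route $\omega$, this differs from $z_b-z_{b-1}$ by at most one. For integers $k$, put

$$a_k=\tilde{\mathbb E}\big[e^{-\lambda M_1/4};\,|\Delta_1-k|\le1\big].$$

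Apply (1) and (11), bound $\mathbf 1\{S_g\le t\}$ by $e^{\theta(t-S_g)}$, and pass to the tilted law. The blocks are independent, so

$$\mathbb E\big[Z_t(\omega)e^{-\lambda X(\omega)}\big]\le e^{\theta t}\big((n+1)\phi\big)^gC^{B+1}\prod_{b=1}^Ba_{z_b-z_{b-1}}.$$

Here $((n+1)\phi)^g\le2^{B+1}$, and each $B$ corresponds to $G$ values of $g$. Therefore (10) gives

$$\mathbb E\sqrt{Z_t}\le Ge^{\theta t/2}\sum_{B\ge0}C^{B+1}\eta^B,\qquad\text{where }\eta=\sum_k\sqrt{a_k}. \tag{12}$$

Since $\tilde{\mathbb E}\Delta_1^4\le C$, two applications of Cauchy–Schwarz give

$$\eta^2\le C\sum_k(1+k^2)a_k\le C\,\tilde{\mathbb E}\big[(1+\Delta_1^2)e^{-\lambda M_1/4}\big]\le C\big(\tilde{\mathbb E}e^{-\lambda M_1/2}\big)^{1/2}.$$

By Kolmogorov's inequality, a block fails to be straight with tilted probability at most $CG^{-1/3}$. Its $G$ evaluations are marked independently, each with tilted probability at least $c$. Hence

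$$\tilde{\mathbb E}e^{-\lambda M_1/2}\le CG^{-1/3}+\exp(-cG^{1/6}).$$

So $\eta\to0$ as $G\to\infty$, uniformly for large $\theta$. Fixing $G$ large enough makes the series in (12) converge, which proves (8). □

Theorems 9 and 10 together give the characterization stated in the introduction.
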